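# Spectral NOVELIST estimator of the inverses of large, nearly singular correlation and covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The NOVELIST estimator of Huang & Fryzlewicz (2019), like thresholding, recovers a sparse correlation matrix at the rate $\eta=s_0(\log p/n)^{(1-q)/2}$. For the inverse this gives $\eta/\varepsilon^2$, where $\varepsilon$ is the smallest eigenvalue, and only if $\eta\ll\varepsilon$. We combine the sample and thresholded estimators on the bottom eigenspace alone, and add a second-order correction. If at most $k$ eigenvalues are small, $k\ll n$ and $\eta^2\ll\varepsilon$, the inverse is then estimated in the operator norm at the rate
$$\varepsilon^{-1}\Big[\eta+\min\{\eta/\varepsilon,\sqrt{k/n}\}+\min\{\eta^2/\varepsilon,\sqrt{kp}/n\}\Big].$$
This is never slower than the thresholding rate and can be faster by the factor $1/\varepsilon$. The estimator runs in polynomial time and does not use $q$, $s_0$, $k$ or $\varepsilon$. We give an improved version for small $p/n$, and a minimax lower bound. When $1/\varepsilon$ grows like a power of $p$ and $k\le\varepsilon p/20$, the bounds agree up to constants for every ratio $p/n$ if $k\le s_0$, and without that restriction if $p\le n$ or $p\ge n^2$.

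**Keywords** covariance regularisation · precision matrix · near-collinearity · minimax rate · high dimensionality.

## 1 Introduction

Portfolio selection, discriminant analysis and generalised least squares use a covariance matrix through its inverse, which is dominated by the smallest eigenvalues. Sparsity does not keep these eigenvalues away from zero. For example, noisy measurements of the net flows at the nodes of a sparse network can have a sparse covariance matrix, yet they nearly sum to zero over each connected component.

One group of estimators regularises the entries of the sample matrix. Suppose each row of the correlation matrix satisfies $\sum_j|\rho_{ij}|^q\le s_0$, and put
$$\eta=s_0(\log p/n)^{(1-q)/2}.$$
Thresholding attains the operator norm rate $\eta$ (Bickel & Levina, 2008; Rothman et al., 2009; Cai & Liu, 2011). Cai & Zhou (2012) show that this rate is minimax for the covariance matrix when $p\ge n^\beta$, $\beta>1$, under a growth condition on $s_0$. Positive definiteness can be restored without changing the support (Choi et al., 2019). The NOVELIST estimator of Huang & Fryzlewicz (2019) gives weight $1-\delta$ to the sample matrix and $\delta$ to its thresholded version. Their Propositions 1 and 2 give the rates
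$$(1-\delta)p\sqrt{\log p/n}+\delta\eta\qquad\text{and, if }p=o(n),\qquad(1-\delta)\sqrt{(p+\log n)/n}+\delta\eta,$$
both for the matrices and for their inverses. In this literature the smallest eigenvalue $\varepsilon$ is treated as a constant, and the inverse is handled by a perturbation bound. With $\varepsilon$ made explicit, that bound turns $\eta$ into $\eta/\varepsilon^2$ and requires $\eta\ll\varepsilon$.

A second group acts on the spectrum. POET (Fan et al., 2013) and the principal-component-adjusted NOVELIST keep the sample matrix on its top eigenspace. NERCOME (Lam, 2016) takes eigenvectors from one part of the data and variances from another. For $p<n$, Kereta & Klock (2021) bound the error of the sample precision matrix along subspaces.

This paper improves the inverse statements of the NOVELIST propositions. We let the weight $\delta$ act only on the bottom eigenspace of the thresholded matrix, using a sample split as in NERCOME. For exactly sparse matrices with a few small eigenvalues, this reduces the sample size needed for $\|\hat R^{-1}-R^{-1}\|\ll1/\varepsilon$ from $s_0^2\log p/\varepsilon^2$ to $s_0^2\log p/\varepsilon$. We show that thresholding really needs the larger sample size, and that the new rate is minimax in a wide range. To our knowledge, neither the rate nor the lower bound has appeared before.

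Two further ingredients have precedents. Our second-order correction is a matrix version of the moment estimators of explained variance in high-dimensional regression, where the rate $\sqrt p/n$ is familiar (Dicker, 2014; Kong & Valiant, 2018; Verzelen & Gassiat, 2018). Our lower bound uses random sparse perturbations with capped row sums, as in Cai & Zhou (2012), and hides the active variables, as in Ingster et al. (2010) and Cai & Wu (2020).

Section 2 gives the estimator and its rates. Section 3 treats thresholding without the correction. Section 4 specifies the data-driven weights, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Method, motivation and properties

### 2.1 Notation and method

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of a centred vector $\boldsymbol X\in\mathbb R^p$, $p\ge3$, with covariance $\Sigma$. Put $D=(\operatorname{diag}\Sigma)^{1/2}$ and $R=\{\rho_{ij}\}=D^{-1}\Sigma D^{-1}$. We assume
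$$E\exp(v^T\boldsymbol X)\le\exp(K^2v^T\Sigma v/2)\quad\text{for all }v\in\mathbb R^p.\tag{1}$$
Gaussian vectors satisfy (1) with $K=1$. The operator norm is $\|\cdot\|$, and $\|M\|_A=\|A^{-1/2}MA^{-1/2}\|$ for $A\succ0$.

For $0\le q<1$, with $0^0=0$, the class of correlation matrices used by Huang & Fryzlewicz is
$$\mathcal V(q,s_0,\varepsilon)=\Big\{R:\ \max_i\sum_j|\rho_{ij}|^q\le s_0,\ \lambda_{\min}(R)\ge\varepsilon\Big\}.$$
For $0<\varepsilon\le\varepsilon_0\le1$, define
$$\mathcal V_k=\{R\in\mathcal V(q,s_0,\varepsilon):\ \text{at most $k$ eigenvalues of $R$ are below }\varepsilon_0\}.$$
These classes increase from $\mathcal V_0=\mathcal V(q,s_0,\varepsilon_0)$ to $\mathcal V_p=\mathcal V(q,s_0,\varepsilon)$. All parameters may depend on $n$, and nothing is assumed about the eigenvectors.

Take three disjoint subsamples of size $\lfloor n/3\rfloor$, with uncentred sample covariance matrices $\hat\Sigma_0,\hat\Sigma_1,\hat\Sigma_2$. Put
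$$\hat D=(\operatorname{diag}\hat\Sigma_0)^{1/2},\qquad\hat R_i=\hat D^{-1}\hat\Sigma_i\hat D^{-1},\qquad\lambda=M'\sqrt{\log p/n}.$$
Let $T$ be $\hat R_0$ with a generalised thresholding rule $f$ applied to its off-diagonal entries. Thus $|f(z)|\le|z|$, $|f(z)-z|\le\lambda$, and $f(z)=0$ for $|z|\le\lambda$.

Let the $\hat k$ columns of $U$ be orthonormal eigenvectors of $T$ for the eigenvalues below $\varepsilon_0/2$, and let $V$ contain the others. Define
$$T_U=U^TTU,\quad T_V=V^TTV,\quad\hat A=U^T\hat R_1U,\quad\hat B_i=V^T\hat R_iU,$$
$$\hat Q=\tfrac12\big(\hat B_1^TT_V^{-1}\hat B_2+\hat B_2^TT_V^{-1}\hat B_1\big).$$
The *spectral NOVELIST* estimator is
$$\hat R^S=U\hat SU^T+VT_VV^T,\qquad\hat S=\underbrace{(1-\delta_1)\hat A+\delta_1T_U}_{\text{NOVELIST part}}-\underbrace{\delta_2\hat Q}_{\text{second-order part}},\tag{2}$$
and $\hat\Sigma^S=\hat D\hat R^S\hat D$. The weights $\delta_1,\delta_2$ are chosen from the data in Section 4, using a constant $M''$ and a confidence parameter $t\in[1,\log p]$. If $\hat k=0$, then $\hat R^S=T$.

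The estimator (2) is meant to be inverted. For $R$ and $\Sigma$ themselves we keep $T$ and $\hat DT\hat D$. In the upper bounds, $c$ and $C$ are positive constants depending only on $K,M',M''$. In the lower bounds they are absolute unless stated otherwise.

### 2.2 Motivation: link to residual variance in regression

Suppose for the moment that $\hat D=D$, and write $R$ in the basis $(U,V)$ with diagonal blocks $A$ and $R_V$ and off-diagonal block $B$. The large part of $R^{-1}$ is the inverse of
$$S=A-B^TR_V^{-1}B.$$
This is the residual covariance when the $U$-coordinates are regressed on the $V$-coordinates.

Thresholding estimates $A$ with additive error $\eta$, hence with relative error $\eta/\varepsilon$. A fresh sample estimates it with relative error $\sqrt{k/n}$, however small $\varepsilon$ is. Since $V^TTU=0$, we also have $\|B\|\lesssim\eta$. For fixed $\varepsilon_0$, the explained covariance $B^TR_V^{-1}B$ therefore has relative size at most of order $\eta^2/\varepsilon$. It can be ignored, or estimated by $\hat Q$ with relative error of order $\sqrt{kp}/n$ when $p\ge n$. These two choices produce the two minima in the rate.

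### 2.3 Asymptotic properties of spectral NOVELIST

*2.3.1 Rates of convergence.* Put $\varphi=\eta^2/(\varepsilon\varepsilon_0)$ and
$$\psi=\underbrace{\frac{\eta}{\varepsilon_0}}_{(A)}+\underbrace{\min\Big\{\frac\eta\varepsilon,\sqrt{\frac{k+t}{n}}\Big\}}_{(B)}+\underbrace{\min\Big\{\varphi,\frac{\sqrt{(k+t)p}}{n}\Big\}}_{(C)}.\tag{3}$$

**Proposition 1** *Assume (1), and let $M',M''$ be sufficiently large in terms of $K$. If $(1+\varphi)\psi\le c$, then for every $R\in\mathcal V_k$, with probability at least $1-10e^{-t}$, the matrix $\hat R^S$ is positive definite and*
$$\|(\hat R^S)^{-1}-R^{-1}\|+\|D\{(\hat\Sigma^S)^{-1}-\Sigma^{-1}\}D\|\le C(1+\varphi)\,\psi/\varepsilon.\tag{4}$$

If the variances are bounded below, the factors $D$ may be dropped. Whenever $\eta\ll\varepsilon$, we have $\varphi\le1$ and $\psi\le3\eta/\varepsilon$. Hence (4) contains the rate $\eta/\varepsilon^2$ for every $k$, including $k=p$.

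For smaller $p$, part (A) can be improved by a rescaled sample inverse. The next statement is a short consequence of classical Wishart theory, and we include it to complete the minimax rate.

**Proposition 2** *Let $\boldsymbol X$ be Gaussian, $p\le cn$, and $\check\Omega=(1-p/n)\hat\Sigma^{-1}$, where $\hat\Sigma$ uses the whole sample. For every $R\in\mathcal V_k$, with probability at least $1-4e^{-t}$,*
$$\|D(\check\Omega-\Sigma^{-1})D\|\le\frac C\varepsilon\Big(\sqrt{\frac{k+t}n}+\sqrt{\frac{\varepsilon p}{\varepsilon_0n}}\Big).$$

*2.3.2 Optimality of the rates.* For given $n,p,k,\varepsilon$, define
$$\Psi(x,h)=\min\Big\{x,\sqrt{\frac{\varepsilon p}n}\Big\}+\min\Big\{\frac x\varepsilon,\sqrt{\frac kn}\Big\}+\min\Big\{\frac{x^2}\varepsilon,\frac{\sqrt{hp}}n\Big\}.\tag{5}$$
Let $\gamma\in(0,1]$ be the absolute spectral gap constant of Section 6.2.

**Proposition 3** *Let $s_0\ge8$, $\varepsilon\le\varepsilon_0\le\gamma/2$, $1\le k\le\varepsilon p/20$ and $L=\log(e/\varepsilon)\le n$. Put*
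$$m=s_0(n/L)^{q/2},\qquad\eta_*=\min\{m\sqrt{L/n},\sqrt\varepsilon\},\qquad h=\min\{k,\lfloor m/2\rfloor\}.$$
*For $N(0,R)$ data, every estimator $\hat\Omega$ satisfies*
$$\sup_{R\in\mathcal V_k}P\Big(\|\hat\Omega-R^{-1}\|\ge\frac c\varepsilon\min\{1,\Psi(\eta_*,h)\}\Big)\ge\frac13.$$

**Corollary 1** *Fix $\varepsilon_0\le\gamma/2$ and $a>0$; constants here may depend on them. Let the data be Gaussian, with $s_0\ge8$, $\varepsilon\le p^{-a}$, $1\le k\le\varepsilon p/20$ and $\eta^2\le c\varepsilon$. Suppose that*
$$k\le s_0(n/\log p)^{q/2},\qquad\text{or}\qquad p\le n,\qquad\text{or}\qquad p\ge n^2.$$
*Then the minimax rate in probability over $\mathcal V_k$ for the loss $\|D(\hat\Omega-\Sigma^{-1})D\|$ is*
$$\varepsilon^{-1}\min\{1,\Psi(\eta,k)\}.$$

The corollary has no logarithmic gap.

*2.3.3 Comparison of rates.* Since $\|R^{-1}\|$ may equal $1/\varepsilon$, we compare errors multiplied by $\varepsilon$, and call an estimator consistent if this product tends to zero. Throughout, $\varepsilon_0\le\gamma/2$ is fixed. In Scenarios 2 and 3, $q=0$, the numbers $s_0\ge8$ and $k\ge2$ are fixed, $\varepsilon=n^{-\beta}$, and logarithms are suppressed.

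**Scenario 1** *$k=0$.*

With high probability $\hat R^S=T$. We recover the rate $\eta$ that Huang & Fryzlewicz obtain for large $p$ with the optimal weight.

**Scenario 2** *$p=n^2$.*

| | $0<\beta<1/2$ | $1/2\le\beta<1$ | $1\le\beta<2$ |
|---|---|---|---|
| Thresholding | $n^{\beta-1/2}$ | inconsistent | inconsistent |
| Spectral NOVELIST | $n^{-1/2}$ | $n^{\beta-1}$ | inconsistent |
| Minimax lower bound | $n^{-1/2}$ | $n^{\beta-1}$ | $1$ |

The first row is sharp by Proposition 4 below. For $\beta<1/2$, near-singularity has no effect on the normalised rate.

**Scenario 3** *$p=n^\alpha$ with $1\le\alpha<2$.*

For $\beta<1$ the minimax rate is $n^{-1/2}+\min\{n^{\beta-1},n^{\alpha/2-1}\}$. It stops deteriorating at $\beta=\alpha/2$, where the second-order part of (2) takes over. Proposition 1 continues to give consistency for all $\beta<2-\alpha/2$.

**Scenario 4** *$p=o(n)$, $k$ fixed, $\varepsilon p\ge20k$ and $\eta^2\ll\varepsilon$.*

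The NOVELIST bound gives at best $\varepsilon^{-1}\min\{\eta,\sqrt{p/n}\}$. Propositions 1 and 2 give $\min\{\eta,\sqrt{\varepsilon p/n}\}$.

## 3 Thresholding without the correction

For large $p$, the optimal NOVELIST weight in Huang & Fryzlewicz (2019) tends to one, which corresponds to thresholding. The factor $1/\varepsilon$ that thresholding loses is not an artefact of the perturbation bound. It also survives every modification that keeps the zeros of $T$.

**Proposition 4** *Let $s_0\ge8$, $\varepsilon\le\varepsilon_0\le\gamma/2$, $p\ge2s_0(n/\log p)^{q/2}$, and let $M'$ be sufficiently large with $\lambda\le1/2$. There is $R\in\mathcal V_2$ such that, for $N(0,R)$ data, the following holds with probability at least $1-2/p$. Every invertible $\tilde R$ that vanishes wherever $T$ does satisfies*
$$\|\tilde R^{-1}-R^{-1}\|\ge c\,\varepsilon^{-1}\min\{1,\eta/\varepsilon\}.$$

## 4 Empirical choices of $(\delta_1,\delta_2)$ and algorithm

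Each correction is used only when it exceeds its own noise level.

1. Compute $T$, its eigendecomposition, $\hat A$ and $\hat Q$. Put
$$e_1=M''\sqrt{(\hat k+t)/n},\qquad e_2=e_1\sqrt{1+p/n}.$$
2. If $\hat k=0$, or $e_1>1/2$, or $\hat A$ is singular, return $T$.
3. Set $\delta_1=0$ if $\|\hat A-T_U\|_{\hat A}>4e_1$, and $\delta_1=1$ otherwise.
4. Set $\delta_2=1$ if $\|\hat Q\|_{\hat A}>4e_2$, and $\delta_2=0$ otherwise. Return (2).

The cost is $O(np^2+p^3)$ operations. The only class parameter used is the cut-off $\varepsilon_0$. Proposition 1 applies to any choice of it, with $k$ the number of eigenvalues of $R$ below the cut-off.

## 5 Discussion

The accuracy with which a sparse correlation matrix can be inverted depends on how many eigenvalues are small, as well as on how small they are. Some restriction on $k$ is necessary for any gain. If $\varepsilon\le p^{-a}$, $\eta\le\varepsilon$ and $n\eta^2/\varepsilon^2\le k\le\varepsilon p/20$, Proposition 3 shows that the classical rate $\eta/\varepsilon^2$ is optimal.

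Condition (1) is stronger than the marginal tail condition in Proposition 1 of Huang & Fryzlewicz (2019). We use it to estimate small variances of linear combinations to relative accuracy. For $k=0$ the proof uses only the marginal condition.

Three questions remain open.

- If $k\gg m$ and $n\ll p\ll n^2$, the upper and lower bounds for part (C) can differ by a factor of order $\sqrt{k/m}$.
- We do not claim optimality when $k>\varepsilon p/20$, or when $\eta^2\gg\varepsilon$ and $p\ll n^2$.
- If $1/\varepsilon$ grows more slowly than every power of $p$, the lower bound has $\log(e/\varepsilon)$ where the upper bound has $\log p$.

## 6 Appendix

### 6.1 Additional lemmas and proofs of the upper bounds

The first two lemmas are standard.

**Lemma 1** *Assume (1). Let $\boldsymbol y\in\mathbb R^a$ and $\boldsymbol z\in\mathbb R^b$ be fixed linear images of $\boldsymbol X$ whose covariance matrices have norms at most $\alpha^2$ and $\beta^2$. For $N$ independent copies and $x=(a+b+t)/N$, with probability at least $1-2e^{-t}$,*
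$$\Big\|N^{-1}\sum_i\boldsymbol z_i\boldsymbol y_i^T-E\boldsymbol z\boldsymbol y^T\Big\|\le C\alpha\beta(\sqrt x+x).$$

**Proof of Lemma 1:** For unit $u,v$, the product $(u^T\boldsymbol z)(v^T\boldsymbol y)$ has sub-exponential norm at most $C\alpha\beta$. The operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of sizes at most $9^a$ and $9^b$. Apply Bernstein's inequality and a union bound (Vershynin, 2018, Sections 2.8 and 4.4). ■

Write $\Theta=\hat D^{-1}D$ and $\Gamma=\hat D^{-1}\Sigma\hat D^{-1}=\Theta R\Theta$.

**Lemma 2** *Assume (1), $R\in\mathcal V(q,s_0,\varepsilon)$ and $\lambda\le1/2$, with $M'$ sufficiently large. With probability at least $1-2/p$,*
$$\tfrac45I\preceq\Theta^2\preceq\tfrac43I,\qquad\|\Theta-I\|\le\lambda,\qquad\|T-\Gamma\|\le\bar\eta:=C\eta,$$
*and $T_{ij}=0$ whenever $|\rho_{ij}|\le\lambda/4$.*

**Proof of Lemma 2:** Apply Lemma 1 to each pair of coordinates with $t=3\log p$. With probability at least $1-2/p$, all entries of $D^{-1}(\hat\Sigma_0-\Sigma)D^{-1}$ are at most $\lambda/2$ in absolute value. The bounds on $\Theta$ follow, and so does $\max_{ij}|(\hat R_0-\Gamma)_{ij}|\le2\lambda/3$.

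If $|\Gamma_{ij}|\le\lambda/3$, and in particular if $|\rho_{ij}|\le\lambda/4$, then $T_{ij}=0$. Otherwise $|T_{ij}-\Gamma_{ij}|\le2\lambda$. In both cases
$$|T_{ij}-\Gamma_{ij}|\le6\min(|\Gamma_{ij}|,\lambda)\le8|\rho_{ij}|^q\lambda^{1-q}.$$
The norm of a symmetric matrix is at most its largest absolute row sum. ■

**Proof of Proposition 1:** Since $s_0\ge1$ and $\eta/\varepsilon_0\le c$, we have $\lambda\le C\eta\le1/2$ and $\bar\eta\le\varepsilon_0/4$ for small $c$. Condition on subsample 0 and work on the event of Lemma 2.

*Step 1: reduction to a Schur complement.* Each ordered eigenvalue of $\Gamma$ is at least $4/5$ times that of $R$. By Weyl's inequality, $\hat k\le k$. Put
$$A=U^T\Gamma U,\quad B=V^T\Gamma U,\quad\Gamma_V=V^T\Gamma V,\quad Q=B^T\Gamma_V^{-1}B,\quad S=A-Q.$$
As $B=V^T(\Gamma-T)U$, we have $\|B\|\le\bar\eta$. Moreover $T_V\succeq(\varepsilon_0/2)I$ and $\Gamma_V\succeq(\varepsilon_0/4)I$, so
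$$\|\Gamma_V^{-1}B\|\le4\bar\eta/\varepsilon_0\le1,\qquad\|\Gamma_V^{-1}-T_V^{-1}\|\le8\bar\eta/\varepsilon_0^2,\qquad\|Q\|\le4\bar\eta^2/\varepsilon_0.$$
Since $S^{-1}=U^T\Gamma^{-1}U$,
$$\tfrac45\varepsilon I\preceq S\preceq A\preceq(1+C\varphi)S.\tag{6}$$
The block inversion formula reads
$$\Gamma^{-1}=V\Gamma_V^{-1}V^T+(U-V\Gamma_V^{-1}B)S^{-1}(U-V\Gamma_V^{-1}B)^T.$$
Together with $\varepsilon\le\varepsilon_0$, it gives
$$\|\Gamma^{-1}-US^{-1}U^T-VT_V^{-1}V^T\|\le C\eta/(\varepsilon\varepsilon_0).\tag{7}$$
If $\hat k=0$, this already proves (10) below. Assume $\hat k\ge1$.

Let $Q_0=B^TT_V^{-1}B$ and $x=2\bar\eta/\varepsilon_0\le1/2$. From $(1-x)T_V\preceq\Gamma_V\preceq(1+x)T_V$ we get $(1-x)Q\preceq Q_0\preceq(1+x)Q$. Using $Q\preceq A$ and (6),
$$\|Q_0-Q\|_A\le C\eta/\varepsilon_0,\qquad\|Q_0\|_A\le C\varphi,\qquad\|A-T_U\|_A\le C\eta/\varepsilon.\tag{8}$$
Note also that $\varphi\le\eta/\varepsilon$.

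*Step 2: stochastic errors.* Suppose $e_1\le1/2$. Define
$$\boldsymbol y=A^{-1/2}U^T\hat D^{-1}\boldsymbol X,\qquad\boldsymbol z=T_V^{-1/2}V^T\hat D^{-1}\boldsymbol X.$$
Then $\operatorname{Cov}\boldsymbol y=I$ and $\operatorname{Cov}\boldsymbol z\preceq\frac32I$. Let $F=E\boldsymbol z\boldsymbol y^T$, so that $\|F\|^2\le3/2$, and let $\hat F_i$ be its empirical version on subsample $i$. The matrix $A^{-1/2}(\hat Q-Q_0)A^{-1/2}$ is the symmetric part of
$$\hat F_1^T\hat F_2-F^TF=\hat F_1^T(\hat F_2-F)+(\hat F_1-F)^TF.$$

Put $\xi=\sqrt{(\hat k+t)/n}\le1$. We apply Lemma 1 four times.

- On subsample 1 with the pair $(\boldsymbol y,\boldsymbol y)$, it gives $\|\hat A-A\|_A\le C\xi$.
- On subsample 1 with $(\boldsymbol z,\boldsymbol z)$, it bounds the sample covariance of $\boldsymbol z$ by $C(1+p/n)$. The Cauchy–Schwarz inequality then gives $\|\hat F_1\|\le C\sqrt{1+p/n}$.
- On subsample 1 with the $\hat k$-dimensional vectors $(\boldsymbol y,F^T\boldsymbol z)$, it gives $\|(\hat F_1-F)^TF\|\le C\xi$.
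- On subsample 2, conditionally on subsample 1, with $(\boldsymbol y,\hat F_1^T\boldsymbol z)$, it gives $\|\hat F_1^T(\hat F_2-F)\|\le C\|\hat F_1\|\xi$.

These constants depend only on $K$. For large $M''$, with probability at least $1-8e^{-t}$,
$$\|\hat A-A\|_A\le e_1,\qquad\|\hat Q-Q_0\|_A\le e_2.$$

*Step 3: the weights.* Still assuming $e_1\le1/2$, we have $\frac23\|\cdot\|_A\le\|\cdot\|_{\hat A}\le2\|\cdot\|_A$. Suppose $\|\hat M-M\|_A\le e$, and that $\hat M$ is kept if $\|\hat M\|_{\hat A}>4e$ and replaced by zero otherwise. If it is kept, then $\|M\|_A>e$ and the error is at most $e$. If not, the error is $\|M\|_A\le7e$. The error is thus at most $7\min(e,\|M\|_A)$.

Apply this with $M=A-T_U$ and with $M=Q_0$. By (8),
$$\|\hat S-S\|_A\le C\big\{\min(e_1,\eta/\varepsilon)+\min(e_2,\varphi)+\eta/\varepsilon_0\big\}\le C\psi.\tag{9}$$
The last inequality uses $e_2\le e_1+e_1\sqrt{p/n}$ and $\varphi\le\eta/\varepsilon$.

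If $e_1>1/2$, then $\hat S=T_U$, and (8) gives $\|\hat S-S\|_A\le C\eta/\varepsilon$. In this case $\sqrt{(k+t)/n}>1/(2M'')>c\ge\psi$. Part (B) of (3) therefore equals $\eta/\varepsilon$, and again $\|\hat S-S\|_A\le C\psi$.

*Step 4: inversion.* By (6), $\|\hat S-S\|_S\le C(1+\varphi)\psi\le1/2$. Hence $\hat S\succ0$ and $\|\hat S^{-1}-S^{-1}\|\le C(1+\varphi)\psi/\varepsilon$. With (7),
$$\|(\hat R^S)^{-1}-\Gamma^{-1}\|\le C(1+\varphi)\psi/\varepsilon.\tag{10}$$
Finally, $R^{-1}=\Theta\Gamma^{-1}\Theta$ is within $C\lambda/\varepsilon\le C\psi/\varepsilon$ of $\Gamma^{-1}$, and
$$D\{(\hat\Sigma^S)^{-1}-\Sigma^{-1}\}D=\Theta\{(\hat R^S)^{-1}-\Gamma^{-1}\}\Theta.$$
The total failure probability is at most $2/p+8e^{-t}\le10e^{-t}$. ■

**Proof of Proposition 2:** We have $D(\check\Omega-\Sigma^{-1})D=R^{-1/2}YR^{-1/2}$, where $Y=(n-p)W^{-1}-I$ and $W$ is Wishart $W_p(n,I)$. Lemma 1 gives $\|Y\|\le C\sqrt{p/n}$.

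Let $U_0$ contain the bottom $k$ eigenvectors of $R$. Then $(U_0^TW^{-1}U_0)^{-1}$ is $W_k(n-p+k,I)$ (Muirhead, 1982, Theorem 3.2.11). Lemma 1 therefore gives $\|U_0^TYU_0\|\le C\sqrt{(k+t)/n}$.

The matrix $R^{-1/2}$ has norm at most $\varepsilon^{-1/2}$ on the span of $U_0$, and at most $\varepsilon_0^{-1/2}$ on its complement. So the $(U_0,U_0)$ block contributes at most $C\varepsilon^{-1}\sqrt{(k+t)/n}$, and each of the other three blocks at most $C(\varepsilon\varepsilon_0)^{-1/2}\sqrt{p/n}$. ■

### 6.2 Additional lemmas and proofs of the lower bounds

We use three standard facts.

*Expanders.* There is an absolute $\gamma\in(0,1]$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices has an adjacency matrix $\mathsf A_N$ with second largest eigenvalue at most $3(1-\gamma)$. For large $N$ this follows from Friedman (2008), and for the remaining $N$ any connected graph will do. For $\varepsilon\le\gamma/2$, put
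$$E_N=I-(1-2\varepsilon)\mathsf A_N/3.$$
This correlation matrix has at most four non-zero entries per row. Its eigenvalue on the constant vector is $2\varepsilon$, and all its other eigenvalues are at least $\gamma$.

*Packing.* For each $j\ge1$ there is a non-empty $\mathcal P_j\subset\{\pm1\}^j$ with $|u^Tu'|\le j/2$ for distinct elements and $\log(1+|\mathcal P_j|)\ge cj$. Indeed, in a greedy selection each point excludes a fraction at most $2e^{-j/8}$ of the cube.

*Testing.* There is an absolute $\alpha>0$ with the following property. If $M\ge1$ and $\mathrm{KL}(P_j\|P_0)\le\alpha\log(M+1)$ for $j\le M$, then every test among $P_0,\dots,P_M$ errs with probability at least $1/3$ under some hypothesis. This follows from Pinsker's inequality for $M=1$, and from Tsybakov (2009, Theorem 2.5) for $M\ge2$.

*The construction.* A *cell* is a $b\times b$ correlation matrix $\Lambda$ with eigenvalue $\nu$ on the constant vector, of one of two types:
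$$\text{(S)}\ \ \Lambda=(1),\ b=\nu=1;\qquad\text{(E)}\ \ \Lambda=E_b,\ b=2\lceil1/\varepsilon\rceil,\ \nu=2\varepsilon.$$
In both cases $1\le b\nu\le8$. Fix positive integers $g,r,w$ such that $g$ divides $r$, $g\le m/2$ and $(4+w)rb\le p$. Put $N=4rb$.

The block diagonal matrix $R_0$ consists of $g$ *hosts* equal to $E_{N/g}$, then $r$ *windows* of $w$ cells each, and then an identity block. Let $v_1,\dots,v_g$ be the unit constant vectors of the hosts.

Let $c_1\le1$ and then $c_2\le c_1^2/4$ be small absolute constants. Take $\theta>0$ with
$$\theta\le c_2,\qquad n\theta^2\le c_2r,\qquad x:=\theta\sqrt{2\varepsilon\nu}\le c_2m\sqrt{L/n}.\tag{11}$$
Put $\tau_0=c_1\sqrt{L/n}$, $d=g\lceil x/(g\tau_0)\rceil$ and $\tau=x/d\le\tau_0$. Either $d=g$, or $d\le2x/\tau_0$. In the second case (11) gives $d\le m/2$ and $d^2\le4n\theta^2/c_1^2\le r$. Thus always $d\le\min(m/2,r)$.

Given signs $\sigma\in\{\pm1\}^g$ and $u\in\{\pm1\}^r$, we build a random $R$ from $R_0$ by treating the windows $a=1,\dots,r$ in turn.

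- Choose one cell of window $a$ uniformly.
- Independently in each host, choose $bd/g$ distinct rows uniformly among those used fewer than $d$ times so far. Assign $d/g$ of them to each coordinate of the cell.
- Set the correlation between each chosen row of host $i$ and its assigned coordinate to $\tau\sigma_iu_a$.

A host has $4rb/g$ rows and receives $rbd/g$ choices in total. Hence at least $3rb/g\ge bd/g$ of its rows are always available.

Each row of $R-R_0$ has at most $d$ non-zero entries. So $\Delta=R_0^{-1/2}(R-R_0)R_0^{-1/2}$ satisfies
$$\|\Delta\|\le d\tau/\sqrt{2\varepsilon\nu}=\theta,$$
and $R\succeq R_0/2$. Also $\sum_j|\rho_{ij}|^q\le4+(m/2)(L/n)^{q/2}\le s_0$. Therefore $R$ and $R_0$ lie in $\mathcal V_k$ whenever $R_0$ has at most $k$ expander blocks.

Let $P_{\sigma,u}$ be the resulting mixture of the laws $N(0,R)^{\otimes n}$, and let $P_0=N(0,R_0)^{\otimes n}$.

**Lemma 3** *Under (11), $\mathrm{KL}(P_{\sigma,u}\|P_0)\le Cn\theta^2/w$.*

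**Proof of Lemma 3:**

*Step 1: one window at a time.* The hosts have the same law under both measures, and the identity block plays no role. Apply the chain rule over the windows. By convexity, the $a$th term can only increase if we also condition on the random choices made for the earlier windows.

Fix those choices. It suffices to bound by $Cn\theta^2/(rw)$ the divergence between two laws of the data on the hosts and windows $1,\dots,a$. In the first, window $a$ is attached at random. In the second, it is independent of the rest.

*Step 2: removing the earlier windows.* Put
$$G=\frac2\gamma I_N+\frac1\varepsilon\sum_{i\le g}v_iv_i^T,\qquad H=\frac1\gamma I_b+\frac1{\nu b}\mathbf 1\mathbf 1^T.$$
Since $R\succeq R_0/2$, the joint covariance of the hosts and earlier windows dominates $\operatorname{diag}(G^{-1},0)$. Also $\Lambda\succeq H^{-1}$. Let $B$ be the cross-covariance between the hosts and window $a$, and put $F=G^{1/2}B(I_w\otimes H^{1/2})$. Then $\|F\|\le C\theta\le1/2$.

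Both laws therefore arise by adding the same independent Gaussian noise to observations with covariance
$$\begin{pmatrix}G^{-1}&B\\B^T&I_w\otimes H^{-1}\end{pmatrix},$$
padded with zeros, where $B$ is random for the first law and zero for the second. By data processing, we may compare these reduced laws instead.

Let $f_\Delta$ be the $N(0,I+\Delta)$ density. For $\|\Delta\|,\|\Delta'\|<1$, Gaussian integration gives $\int f_\Delta f_{\Delta'}/f_0=\det(I-\Delta\Delta')^{-1/2}$. Bounding the divergence by the $\chi^2$-divergence, we obtain the bound
$$E\det(I-F^TF')^{-n}-1,\tag{12}$$
where $F'$ is an independent copy of $F$.

*Step 3: the overlap.* If $F$ and $F'$ use different cells, then $F^TF'$ is nilpotent and the determinant is one. They use the same cell with probability $1/w$. In that case let $M,M'$ be their $N\times b$ zero–one patterns, and let $J=\mathbf 1^TM^TM'\mathbf 1$ be the number of rows they share. The signs cancel, and the only non-zero block of $F^TF'$ is
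$$Z=\tau^2H^{1/2}\Big(\frac2\gamma M^TM'+\frac{d^2}{\varepsilon N}\mathbf 1\mathbf 1^T\Big)H^{1/2}.$$
The diagonal entries of $H$ are bounded, and $\mathbf 1^TH\mathbf 1\le Cb/\nu$. Writing $M^TM'$ as a sum of $J$ matrix units, we bound the nuclear norm by
$$\|Z\|_*\le C(\tau^2J+\theta^2/r).$$
Since $\|Z\|\le1/4$, we have $|\log\det(I-Z)|\le\sum_{j\ge1}|\operatorname{tr}Z^j|/j\le2\|Z\|_*$.

The variable $J$ is a sum of $g$ independent hypergeometric variables, with total mean at most $bd^2/(3r)$. Their moment generating functions are bounded by the binomial ones (Hoeffding, 1963, Theorem 4). Put $y=2Cn\tau^2$, which is at most $L$ if $c_1$ is small. Then
$$\log Ee^{yJ}\le\frac{bd^2}{3r}(e^y-1)\le\frac{bd^2}{3r}\cdot\frac{ey}\varepsilon\le\frac{C'n\theta^2}r,$$
where we used $b\le8/\nu$. So (12) is at most $w^{-1}\{\exp(Cn\theta^2/r)-1\}$. By (11), this is at most $C'n\theta^2/(rw)$. ■

**Proof of Proposition 3:** In each of three cases we take $P_0$ together with a family of mixtures, and check that inverses belonging to different hypotheses are separated in operator norm. An estimator with error below half the separation identifies the hypothesis. Lemma 3 and the testing fact then give the bound. Below, $c_3$ is a sufficiently small absolute constant, which ensures (11) and the required bound on the divergence.

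First let $g=w=1$ and $\sigma=1$, and let $u$ range over $\mathcal P_r$. The divergence bound needed is $Cn\theta^2\le cr$. If $y_a$ is the unit constant vector of cell $a$, then $v_1^T\Delta y_a=u_a\theta/(2\sqrt r)$. Since $\|(I+\Delta)^{-1}-I+\Delta\|\le2\theta^2$,
$$\Big\|\sqrt{2\varepsilon\nu}\,\big(v_1^TR^{-1}y_a\big)_{a\le r}+\frac{\theta u}{2\sqrt r}\Big\|_2\le2\theta^2.$$
This also holds for $R_0$, with $u=0$. Distinct elements of $\mathcal P_r\cup\{0\}$ are at distance at least $\sqrt r$. The separation is therefore at least
$$(\theta/2-4\theta^2)/\sqrt{2\varepsilon\nu}\ge\theta/(4\sqrt{2\varepsilon\nu}).\tag{13}$$

*First term of (5).* Use type (S), with $r=\lfloor p/5\rfloor$ and $\theta=c_3\min\{\eta_*/\sqrt\varepsilon,\sqrt{p/n}\}$. There is one expander block. By (13), the separation is at least $c\varepsilon^{-1}\min\{\eta_*,\sqrt{\varepsilon p/n}\}$.

*Second term, for $k\ge2$.* Use type (E), with $r=k-1$ and $\theta=c_3\min\{1,\eta_*/\varepsilon,\sqrt{k/n}\}$. There are $k$ expander blocks, and $5rb\le20k/\varepsilon\le p$. By (13), the separation is at least $\theta/(8\varepsilon)$.

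*Third term.* Use type (S), with
$$g=h,\qquad w=\lfloor\sqrt{p/(5h)}\rfloor,\qquad r=hw,\qquad\theta^2=c_3\min\{\eta_*^2/\varepsilon,\sqrt{hp}/n\}.$$
Then $w\ge1$, $(4+w)r\le p$ and $r\ge c\sqrt{hp}$. There are $h\le k$ expander blocks. Take $u=\mathbf 1$ and let $\sigma$ range over $\mathcal P_h$. Lemma 3 bounds the divergences by $Cc_3h$.

Let $F_0$ be the host–window block of $\Delta$, and put $V_0=(v_1,\dots,v_h)$. Each of the $r$ non-zero columns of $V_0^TF_0$ equals $\theta\sigma/(2\sqrt{rh})$. The host block of $(I+\Delta)^{-1}$ is $(I-F_0F_0^T)^{-1}$. Hence
$$\Big\|2\varepsilon V_0^TR^{-1}V_0-I-\frac{\theta^2}{4h}\sigma\sigma^T\Big\|\le2\theta^4,$$
and this also holds for $R_0$, with $\sigma=0$. For distinct $\sigma,\sigma'\in\mathcal P_h\cup\{0\}$ we have $\|\sigma\sigma^T-\sigma'\sigma'^T\|\ge3h/4$. The separation is therefore at least $(3\theta^2/16-4\theta^4)/(2\varepsilon)\ge\theta^2/(16\varepsilon)$.

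It remains to treat the second term when $k=1$. It is then at most $n^{-1/2}$. If $\varepsilon\ge1/n$, the first term is at least $n^{-1/2}$. If $\varepsilon<1/n$, then $\eta_*=\sqrt\varepsilon$ and $p>n$, so the third term is at least $n^{-1/2}$. Taking the largest of the bounds completes the proof. ■

**Proof of Corollary 1:** The zero matrix has loss at most $1/\varepsilon$, so for the upper bound we may assume that $\Psi(\eta,k)$ is small. Take $t$ fixed. If $\eta\le\sqrt{\varepsilon p/n}$, then $\varphi\le C$ and $\psi\le C\Psi(\eta,k)$, and Proposition 1 applies. Otherwise $p/n<\eta^2/\varepsilon\le c$. Since $k\le\varepsilon p$, Proposition 2 then gives the bound $C\varepsilon^{-1}\sqrt{\varepsilon p/n}\le C\Psi(\eta,k)/\varepsilon$.

For the lower bound, $a\log p\le L\le\log p\le n$, so $\eta_*\asymp\eta$. If $k\le s_0(n/\log p)^{q/2}$, then $k\le m$ and $h\ge k/3$. If $p\le n$, the third term of $\Psi(\eta,k)$ is at most the second. If $p\ge n^2$, that term equals $\eta^2/\varepsilon$ for both $h$ and $k$. In each case $\Psi(\eta_*,h)\asymp\Psi(\eta,k)$, and Proposition 3 applies. ■

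**Proof of Proposition 4:** Put $N=2\lfloor p/4\rfloor$ and $d=\lfloor s_0(n/\log p)^{q/2}/2\rfloor\le N$. Let $\tau=\min\{\sqrt{\log p/n}/4,\ \varepsilon/d\}$, and let $M$ be an $N\times N$ circulant zero–one matrix with $d$ ones per row. Take
$$R=\begin{pmatrix}E_N&\tau M\\\tau M^T&E_N\end{pmatrix}\oplus I_{p-2N},\qquad\theta=\frac{d\tau}{2\varepsilon}.$$
Then $c\min(1,\eta/\varepsilon)\le\theta\le1/2$ and $4+d\tau^q\le s_0$, so $R\in\mathcal V_2$.

The unit constant vectors $v_1,v_2$ of the two expander blocks span an invariant subspace of $R$. It follows that
$$|v_1^TR^{-1}v_2|=\frac{\theta}{2\varepsilon(1-\theta^2)}.$$
Since $\tau\le\lambda/4$, on the event of Lemma 2 the matrix $T$ has no non-zero entries between the first $N$ coordinates and the rest. The same then holds for $\tilde R$ and its inverse, so $v_1^T\tilde R^{-1}v_2=0$. ■
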